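# The Statistical Price of Targeting a Transport Map

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning a transport map is at least as hard as learning the target distribution in Wasserstein distance. We prove a converse for arbitrary models of boundedly supported distributions. Any distribution estimator can be converted into a choice of population map $T_\nu$ for each target $\nu$, together with an estimator of that map. If the squared Wasserstein risk is $n^{-\alpha}$ with $\alpha\le1/2$, then so is the squared $L^2$ risk for $T_\nu$, up to logarithms and a factor polynomial in the dimension. No smoothness, convexity or stability is assumed, and the cost of $T_\nu$ can be kept within any fixed $\varepsilon>0$ of the optimal transport cost. The threshold $1/2$ is sharp: beyond it, the best exponent that can be guaranteed is exactly $\max\{1/2,\alpha/2\}$. We also show that the map must be chosen to suit the model, and we determine the best exponent available to a choice made in advance, such as optimal transport or flow matching.

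## 1 Introduction

Transport-based generative methods specify a population map from a source distribution $\mu$ to a data distribution $\nu$, and then estimate that map from samples. Optimal transport (OT), flow matching and triangular flows differ in which map they specify. It is natural to ask which choice is statistically best, and how well the best choice can be learned.

Balakrishnan [3] proposed a common benchmark for these methods: the distance from an estimator to the set of all valid maps from $\mu$ to $\nu$. The resulting minimax risk is at least the risk of estimating $\nu$ in Wasserstein distance. When the OT map is a Lipschitz function of $\nu$, both risks match the risk of estimating the OT map. Without such stability, the OT map can be much harder to learn.

The valid loss, however, chooses its reference map after seeing the estimator. Two estimators trained on independent samples can both have small valid loss while sending the same input to unrelated outputs. A small valid risk therefore does not show that any particular map has been learned. This leaves a basic question open. *If $\nu$ can be learned at some rate, is there a population transport map that can be learned at that rate?*

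We show that the answer is yes, up to logarithms, for every model with a polynomial rate no faster than $n^{-1/2}$ in squared error. The map can even be taken to have nearly optimal cost. In this range, an arbitrarily small fixed tolerance in the transport cost replaces the stability assumption altogether.

We then show that the two main restrictions in this result are necessary. First, there is a one-parameter model with valid risk $O(1/n)$ in which every choice of population map has risk at least of order $n^{-1/2}$. Second, in dimension $d\ge5$, every choice made without reference to the model loses a polynomial factor on some model, even at slow rates.

The table gives the sharp worst-case exponents for $d\ge5$, over all models with valid risk $O(n^{-\alpha})$.

| Valid exponent | Map chosen for the model | Map chosen in advance |
|---|---|---|
| $2/d\le\alpha\le1/2$ | $\alpha$ | $\alpha/2+(1-\alpha)/(d-2)$ |
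| $1/2\le\alpha\le1$ | $1/2$ | $\alpha/2+(1-\alpha)/(d-2)$ |
| $\alpha\ge1$ | $\alpha/2$ | $\alpha/2$ |

### 1.1 Notation

Throughout, $d\ge2$, $|\cdot|$ is the Euclidean norm, $B\subset\mathbb R^d$ is the closed unit ball, and $\mathcal P(B)$ is the set of probability measures on $B$. The norm of $L^2(\mu)$ is $\|\cdot\|_\mu$, and $H^2(P,Q)=1-\int\sqrt{dP\,dQ}$. The letters $C,c$ denote positive constants, which are absolute unless a parameter appears as a subscript. The symbols $\lesssim,\gtrsim,\asymp$ hide constants that do not depend on the sample size, and $\widetilde O$ also hides powers of $\log n$.

## 2 Background

The source $\mu$ is known and non-atomic, and is scaled so that $\int|x|^2d\mu\le1$. An example is $N(0,I_d/d)$. We observe $n$ independent draws from an unknown $\nu\in\mathfrak N\subseteq\mathcal P(B)$. A measurable map $T$ is *valid* for $\nu$ if $T_\#\mu=\nu$. It is *$\varepsilon$-optimal* if, in addition,
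$$\int|x-T(x)|^2\,d\mu(x)\le W_2^2(\mu,\nu)+\varepsilon .$$

### 2.1 The Minimax Framework

A *rule* $\mathsf T=(T_\nu)_{\nu\in\mathcal P(B)}$ assigns a valid map to each target. It depends on neither the data nor the sample size. We call a rule $\varepsilon$-optimal if all its maps are. We compare three risks:
$$
\begin{aligned}
\mathfrak M_{W_2}(\mathfrak N,n)&=\inf_{\widehat\nu}\sup_{\nu\in\mathfrak N}\mathbb E_\nu W_2^2(\widehat\nu,\nu),\\
\mathfrak M_{\rm valid}(\mathfrak N,n)&=\inf_{\widehat T}\sup_{\nu\in\mathfrak N}\mathbb E_\nu\mathcal L_{\rm valid}(\widehat T),\qquad \mathcal L_{\rm valid}(\widehat T)=\inf_{T_\#\mu=\nu}\|\widehat T-T\|_\mu^2,\\
\mathfrak M_{\mathsf T}(\mathfrak N,n)&=\inf_{\widehat T}\sup_{\nu\in\mathfrak N}\mathbb E_\nu\|\widehat T-T_\nu\|_\mu^2 .
\end{aligned}
$$
The first two are studied in [3]. For $X\sim\mu$ and $T$ valid, the pair $(\widehat T(X),T(X))$ couples $\widehat T_\#\mu$ and $\nu$. Hence, as in [3], every rule satisfies
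$$\mathfrak M_{W_2}\le\mathfrak M_{\rm valid}\le\mathfrak M_{\mathsf T}.\tag{1}$$

The best possible $\mathfrak M_{\mathsf T}$ also measures reproducibility, a property observed empirically in diffusion models [25]. Let $\widehat T'$ be a copy of $\widehat T$ trained on an independent sample. Then $\mathbb E\|\widehat T-\widehat T'\|_\mu^2\le2\,\mathbb E\|\widehat T-T_\nu\|_\mu^2$. Conversely,
$$\inf_{\mathsf T}\mathfrak M_{\mathsf T}(\mathfrak N,n)\le2\sup_{\nu\in\mathfrak N}\mathbb E_\nu\big[\mathcal L_{\rm valid}(\widehat T')+\|\widehat T-\widehat T'\|_\mu^2\big].\tag{2}$$
To see this, fix for each $\nu$ a realization of $\widehat T'$ at which the conditional expectation of the bracket is at most its mean. Then take $T_\nu$ to be an almost nearest valid map to that realization.

### 2.2 Statistical Estimation of Transport Maps

Sharp rates for OT maps are known under smoothness and strong convexity of the Brenier potential [4, 13, 18]. Rates for rectified flow under smoothness assumptions appear in [19].

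For general targets, one can appeal to Hölder stability [7, 9]. When the source is uniform on a convex body, the sharp Hölder exponent of the OT map is $1/3$ [23], which turns a Wasserstein exponent $\alpha$ into $\alpha/3$. The simultaneous couplings of Li and Anantharam [17] give rules with any Hölder exponent below $1/2$, and hence nearly $\alpha/2$. They also prove that there is no Lipschitz rule on $\mathbb R^d$ for $d\ge2$. Our main theorem reaches $\alpha$ without a deterministic stability bound for the rule.

Nietert and Goldfeld [21] avoid regularity assumptions by scoring an estimator through its excess cost and the Wasserstein error of its pushforward. Like the valid loss, that criterion does not require convergence to a fixed map.

We borrow several standard tools. Correlated sampling and its tree versions come from [1, 8, 15, 16, 17], and play a related role in replicable learning [6, 14]. Redundant digit expansions go back to computer arithmetic [2]. We also use stability through regularization [5], $\ell^p$ penalties with $p$ close to one [20], and multilevel sampling [12].

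## 3 Main Results

Section 3.1 represents transport maps by points of a convex set. Section 3.2 uses this representation to prove the converse to (1), and Section 3.3 shows that the converse is sharp. All proofs are in Appendix A.

### 3.1 Structural Results

Fix $\varepsilon\in(0,1]$ and put $\varepsilon_0=\varepsilon/6$. Partition the source space, up to a null set, into cells $(V_i)_{i\in I}$ of positive mass with centroids $\bar x_i$, so that
$$\sum_i\int_{V_i}|x-\bar x_i|\,d\mu\le\varepsilon_0,\qquad\log|I|\le Cd\log(2/\varepsilon).\tag{3}$$
For instance, take $\{|x|>4/\varepsilon_0\}$ as one cell, which contributes at most $\varepsilon_0/2$ by the moment bound. Cut the rest into cells of diameter at most $\varepsilon_0/2$.

For $k\ge1$, let $\mathcal A_k$ be a maximal $2^{-k}$-separated subset of $B$. For $s\in[1,2]$, an *$s$-address* is a sequence $\omega=(i,a_1,a_2,\dots)$, with $i\in I$ and $a_k\in\mathcal A_k$, for which some point $\pi(\omega)\in B$ satisfies
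$$|a_k-\pi(\omega)|\le s2^{-k}\quad\text{for all }k.$$
The set $\Omega_s$ of $s$-addresses is compact in the product topology, and $\pi$ is continuous on it. A point typically has many addresses. This redundancy will let us move a point slightly without changing its early symbols.

A *word* $w$ of length $|w|=k\ge1$ is a prefix $(i,a_1,\dots,a_k)$ of a $2$-address. Such prefixes satisfy $|a_{k+1}-a_k|\le6\cdot2^{-(k+1)}$. By a volume bound, the number $N_j$ of words of length at most $j$ obeys
$$N_j\le2|I|\,13^{dj}.\tag{4}$$

Let $\mathcal K$ be the set of probability measures on $\Omega_2$ under which the first symbol equals $i$ with probability $\mu(V_i)$. Write $P[w]$ for the probability of the prefix $w$. We identify $P$ with the vector $(4^{-|w|}P[w])_w\in\ell^1$, so that
$$\|P-Q\|_1=\sum_{k\ge1}4^{-k}\sum_{|w|=k}\big|P[w]-Q[w]\big|.$$
This norm metrizes weak convergence on $\mathcal K$. Thus $\mathcal K$ is compact and convex, and its diameter is at most $2/3$.

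Finally, let $\Gamma(\eta)$ be the maximum of $\mathbb E\langle X,Y\rangle$ over couplings of $\mu$ and $\eta$, and define
$$\mathcal C_s(\eta)=\Big\{P\in\mathcal K:\ P(\Omega_s)=1,\ \ \pi_\#P=\eta,\ \ \int\langle\bar x_i,\pi(\omega)\rangle\,dP(\omega)\ge\Gamma(\eta)-s\varepsilon_0\Big\}.$$

**Lemma 1 (Decoding).** *There are measurable maps $G_P:\mathbb R^d\to B$, indexed by $P\in\mathcal K$, such that*
$$\|G_P-G_Q\|_\mu^2\le128\,\|P-Q\|_1 .$$
*If $P\in\mathcal C_2(\nu)$, then $G_P$ is valid and $\varepsilon$-optimal for $\nu$.*

**Lemma 2 (Lifting).** *The sets $\mathcal C_s(\eta)$ are nonempty, compact, convex and increasing in $s$. For $\eta,\eta'\in\mathcal P(B)$, $1\le s<t\le2$ and $P\in\mathcal C_s(\eta)$,*
$$\operatorname{dist}_{\ell^1}\big(P,\mathcal C_t(\eta')\big)\le\frac{96\,W_2^2(\eta,\eta')}{\varepsilon^2(t-s)^2}.$$

The square in Lemma 2 is essential. It lets us pass from squared Wasserstein error to a norm, and then by Lemma 1 to squared map error, with no loss in the exponent.

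### 3.2 From Distribution Estimation to Map Estimation

**Theorem 1 (Conversion theorem).** *Let $(\widehat\nu_m)_{m\ge1}$ be any estimators with values in $\mathcal P(B)$, where $\widehat\nu_m$ uses $m$ observations, and write $r_m(\nu)=\mathbb E_\nu W_2^2(\widehat\nu_m,\nu)$. For every $\varepsilon\in(0,1]$ there are an $\varepsilon$-optimal rule $\mathsf T$ and estimators $\widehat T_n$ such that, for all $\nu\in\mathcal P(B)$ and $n\ge2$,*
$$\mathbb E_\nu\|\widehat T_n-T_\nu\|_\mu^2\le\frac C{\varepsilon^2}\Big(\delta_n+\sum_{j\ge1}j^3\min\{1,2^j\delta_n\}\,r_{4^j}(\nu)\Big),\qquad\delta_n=\sqrt{\frac{d^3\log^5n}{n}}.$$

**Corollary 1 (Equivalence without stability).** *Let $\mathfrak N\subseteq\mathcal P(B)$ be arbitrary. Suppose that $\mathfrak M_{W_2}(\mathfrak N,m)\le Am^{-\alpha}$ for all $m\ge1$, where $A\ge1$ and $0<\alpha\le1/2$. For every $\varepsilon\in(0,1]$ there is an $\varepsilon$-optimal rule such that, for all $n\ge2$,*
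$$\mathfrak M_{\mathsf T}(\mathfrak N,n)\le\frac{C_\alpha A\log^4n}{\varepsilon^2}\Big(\frac{d^3\log^5n}{n}\Big)^{\alpha}.$$
*In particular, if $\mathfrak M_{W_2}\asymp n^{-\alpha}$, then for fixed $d$ and $\varepsilon$ the three risks in (1) agree up to logarithmic factors.*

Theorem 1 holds separately at every $\nu$. If the distribution estimator adapts to unknown smoothness or intrinsic dimension, a single rule and a single sequence of map estimators inherit that adaptivity at rates up to $n^{-1/2}$. Nothing is assumed about the shape of the support. The theorem therefore applies to densities that may vanish [22] and to densities on unknown submanifolds [10], where OT maps can be discontinuous.

**The estimator.** Let $J=\lfloor\log_4n\rfloor$. For each $j\le J$, split the sample into batches of size $4^j$ and run the distribution estimator on each batch. Let $\widehat L_j(z)$ be the average distance from $z$ to the resulting sets $\mathcal C_{s_j}(\cdot)$, where $s_j$ increases slowly with $j$. We solve the convex program
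$$\min_{z_1,\dots,z_J}\ \sum_{j=1}^J2^{-j}\Big\{\widehat L_j(z_j)+\tfrac14\psi_j(z_j-z_{j-1})\Big\},\tag{5}$$
where $\psi_j$ is a strictly convex substitute for the $\ell^1$ norm. We then project $z_J$ onto $\mathcal K$ and decode. The rule $T_\nu$ comes from the population version of (5), as the number of levels tends to infinity.

The form of the bound can be read from (5). The increment at level $j$ has size about $r_{4^j}$, and there are $n/4^j$ batches with which to estimate it. Its relative error should then be about $2^j/\sqrt n$. The weights $2^{-j}$ equalize the sampling noise across levels, which keeps the noisy fine levels from disturbing the coarse ones.

### 3.3 Separations between Valid and Targeted Transport

Our lower bounds develop the rotating two-component example in [3, Theorem 1]. There, a small rotation causes a large change in the OT map. We follow the rotation through a half-turn, which restores the distribution but exchanges its two components. Every rule must undo this exchange somewhere along the way, much as the complex square root must have a branch cut. For non-statistical obstructions to simultaneous coupling, see [17, Section 6].

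Let $\mathbf u(t)=(\cos\pi t,\sin\pi t,0,\dots,0)$. Take $h\in(0,1]$ and centers $c_1,\dots,c_M$ with $|c_b|\le1-h$ and pairwise distances at least $3h$. Fix $a\in(0,2)\cup\{3\}$. For $\theta\in(\mathbb R/\mathbb Z)^M$, let $\nu_\theta$ be the law of
$$c_b+hS\,\mathbf u(\theta_b+\xi).\tag{6}$$
Here $b$, $S$ and $\xi$ are independent, $b$ is uniform on $\{1,\dots,M\}$, $S$ is a uniform sign, and $4\xi\sim\operatorname{Beta}(a,3)$. The law is well defined because $\mathbf u(t+1)=-\mathbf u(t)$.

**Lemma 3 (A lower bound for every rule).** *There is a constant $C_a$ with the following property. Let $L\ge4$ be an integer with $L^{\min\{a,2\}}\ge C_a\,n/M$. For every rule $\mathsf T$ there is a $\theta$ such that*
$$\mathfrak M_{\mathsf T}\big(\{\nu_{\theta+\tau/L}:\tau\in\{0,1\}^M\},\,n\big)\ge\frac{h^2}{8L}.$$

#### 3.3.1 Rules Chosen for the Model

**Theorem 2 (The price of a target).** *Let $\alpha\ge1/2$ and $\beta=\max\{1/2,\alpha/2\}$.*

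1. *Every class with $\mathfrak M_{\rm valid}(\mathfrak N,n)\lesssim n^{-\alpha}$ admits a rule with $\mathfrak M_{\mathsf T}(\mathfrak N,n)=\widetilde O(n^{-\beta})$.*
2. *There is a one-parameter class with $\mathfrak M_{\rm valid}(\mathfrak N,n)\lesssim n^{-\alpha}$ and $\inf_{\mathsf T}\mathfrak M_{\mathsf T}(\mathfrak N,n)\gtrsim n^{-\beta}$.*

By (2), the lower bound also constrains procedures that have no declared population target. On this class, no generator can be both valid and reproducible to within $o(n^{-\beta})$.

#### 3.3.2 Rules Chosen in Advance

Put $\bar d=\max\{d,4\}$. The empirical measure has squared Wasserstein risk $\widetilde O(n^{-2/\bar d})$ on all of $\mathcal P(B)$ [11], so the relevant range is $\alpha\ge2/\bar d$.

**Theorem 3 (The price of a universal target).** *For $\alpha\ge2/\bar d$, let*
$$\gamma=\frac\alpha2+\frac{(1-\alpha)_+}{\bar d-2}.$$

1. *There is one rule $\mathsf U$, independent of $\alpha$, such that $\mathfrak M_{\mathsf U}(\mathfrak N,n)=\widetilde O(n^{-\gamma})$ for every class with $\mathfrak M_{\rm valid}(\mathfrak N,n)\lesssim n^{-\alpha}$. No logarithm is needed unless $d=4$.*
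2. *For every rule $\mathsf T$ there is a class, independent of $n$, with $\mathfrak M_{\rm valid}(\mathfrak N,n)\lesssim n^{-\alpha}$ and $\mathfrak M_{\mathsf T}(\mathfrak N,n)\gtrsim n^{-\gamma}$.*

If $d\ge5$ and $2/d<\alpha<1$, then $\gamma<\min\{\alpha,1/2\}$. So any method that assigns a valid population map to each target is beaten by a polynomial factor, on some model, by the rule of Corollary 1. This includes OT and, where their maps are defined, flow matching and probability flows. Applied to the OT rule of an absolutely continuous source, it shows that Corollary 1 has no analogue at $\varepsilon=0$.

## 4 Discussion

At polynomial rates no faster than $n^{-1/2}$, the Wasserstein lower bound of [3] is the true limit for learning a fixed transport map. Unstable OT problems can make a sub-optimal target statistically preferable, and the whole gain in the exponent is available at an arbitrarily small fixed excess cost. At faster rates, the requirement of a fixed target can itself be the obstacle, whatever the cost of that target.

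Our results are information-theoretic. The maps $G_P$ are only measurable, because they extract auxiliary randomness from their input, and the program (5) has size exponential in $d$. We do not know whether a comparable conversion can be carried out efficiently or with regular maps. We also make no claim that the factors $d^3$ and $\varepsilon^{-2}$, or the powers of $\log n$, are optimal.

## A Detailed Proofs

### A.1 Proof of Lemma 1

We first recall correlated sampling on a finitely branching forest. Attach independent standard exponentials $E_v$ to the vertices. Given a law $P$ on infinite paths, draw the root independently of the exponentials. Then repeatedly move to the child $v$ that minimizes $E_v/P[v]$. The resulting path $\omega_P$ has law $P$.

Suppose that $P$ and $Q$ have the same root distribution, and use the same root and exponentials for both. We claim that
$$\Pr(\omega_P,\omega_Q\text{ first differ at depth }k)\le2\sum_{|v|=k}\big|P[v]-Q[v]\big|.\tag{7}$$
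Condition on both paths reaching $w$. Let $p,q$ be the two conditional laws of the next vertex, and let $t=\frac12\sum_v|p_v-q_v|$. When $p_vq_v>0$, both paths choose $v$ with probability
$$\Big(\sum_u\max\{p_u/p_v,\,q_u/q_v\}\Big)^{-1}\ge\frac{\min\{p_v,q_v\}}{1+t}.$$
They therefore separate with probability at most $1-\frac{1-t}{1+t}\le2t$. Both reach $w$ with probability at most $P[w]$, and, summing over the children of $w$,
$$P[w]\sum_v|p_v-q_v|\le\sum_v|P[v]-Q[v]|+|P[w]-Q[w]|\le2\sum_v|P[v]-Q[v]|.$$
Summing over $w$ gives (7).

Now take the forest of words, with roots $i\in I$. Because $\mu$ is non-atomic, the $E_v$ can be realized as measurable functions of $X\sim\mu$ that are independent standard exponentials conditionally on each cell. Use the cell of $X$ as the root, and put $G_P(X)=\pi(\omega_P)$. Two addresses that first differ at depth $k$ have images at distance at most $8\cdot2^{-k}$. Together with (7), this gives the stated inequality.

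If $P\in\mathcal C_2(\nu)$, then $G_P$ is valid, and (3) gives $\mathbb E\langle X,G_P(X)\rangle\ge\Gamma(\nu)-3\varepsilon_0$. Expanding the square, its excess cost is at most $6\varepsilon_0=\varepsilon$. ∎

### A.2 Proof of Lemma 2

Compactness, convexity and monotonicity follow from the definition. For nonemptiness, take an optimal coupling $(X,Y)$ of $\mu$ and $\eta$. Record the cell of $X$ and, for each $k$, a nearest point of $\mathcal A_k$ to $Y$. By (3), the law of this address belongs to $\mathcal C_1(\eta)$.

Let $W=W_2(\eta,\eta')$. Draw $\omega\sim P$, put $Y=\pi(\omega)$, and adjoin $Y'\sim\eta'$ with $\mathbb E|Y-Y'|^2=W^2$. Form $\omega'$ by keeping $i$ and keeping each $a_k$ for which $|Y-Y'|\le(t-s)2^{-k}$. Replace every other $a_k$ by a nearest point of $\mathcal A_k$ to $Y'$. Then $\omega'$ is a $t$-address of $Y'$, and its law $Q$ satisfies
$$\|P-Q\|_1\le2\,\mathbb E\sum_k4^{-k}\,\mathbf 1\Big\{2^{-k}<\frac{|Y-Y'|}{t-s}\Big\}\le\frac{8W^2}{3(t-s)^2}.$$

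Both $X$ and $\bar x_i$ have second moment at most one. By Cauchy–Schwarz, $|\Gamma(\eta)-\Gamma(\eta')|\le W$ and
$$\mathbb E\langle\bar x_i,Y'\rangle\ge\Gamma(\eta')-s\varepsilon_0-2W.$$
If $2W\le(t-s)\varepsilon_0$, then $Q\in\mathcal C_t(\eta')$ and we are done. Otherwise the claimed bound exceeds $2/3$, which bounds the diameter of $\mathcal K$. ∎

### A.3 Proof of Theorem 1

#### A.3.1 Construction

Set $t_0=1$, $s_j=t_{j-1}+j^{-3/2}/6$ and $t_j=s_j+j^{-3/2}/6$. All these numbers lie in $[1,2]$.

Round $\widehat\nu_{4^j}$ to a fixed finite $2^{-j}$-net of the compact space $(\mathcal P(B),W_2)$, and call the result $\widetilde\nu_j$. Expectations over $\widetilde\nu_j$ are then finite sums. Our map estimator will take finitely many values, so it will be measurable.

For $z\in\ell^1$, define
$$\ell_j(z,\eta)=\operatorname{dist}(z,\mathcal C_{s_j}(\eta)),\qquad u_j(z)=\operatorname{dist}(z,\mathcal C_{t_j}(\nu)).$$
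These functions are convex and $1$-Lipschitz in $z$. Lemma 2, applied once in each direction, gives
$$u_j-\varrho_j(\eta)\le\ell_j(\cdot,\eta)\le u_{j-1}+\varrho_j(\eta),\qquad\varrho_j(\eta):=3456\,\varepsilon^{-2}j^3W_2^2(\eta,\nu)+4^{-j}.\tag{8}$$

Let $\mathbb X_j\subset\ell^1$ consist of the vectors supported on words of length at most $j$, and let $\Pi_j$ be the coordinate projection onto it. Let $Z_j\subset\mathbb X_j$ consist of the vectors with entries in $[0,1]$. For $P\in\mathcal K$ we have $\Pi_jP\in Z_j$ and
$$\|P-\Pi_jP\|_1=4^{-j}/3,\qquad\|\Pi_jP-\Pi_{j-1}P\|_1=4^{-j}.\tag{9}$$

Put $\kappa_j=\log(4^jN_j)>1$, and define $\psi_j(q)=\sum_w|q_w|^{1+1/\kappa_j}$ on $\mathbb X_j$. Given functions $F_1,\dots,F_K$, consider
$$\Phi_F(z)=\sum_{j=1}^K2^{-j}\Big\{F_j(z_j)+\tfrac14\psi_j(z_j-z_{j-1})\Big\},\qquad z_j\in Z_j,\quad z_0=0.$$

*The rule.* Let $L_j(z)=\mathbb E_\nu\ell_j(z,\widetilde\nu_j)$. For each $K$, choose a minimizer $z^{(K)}$ of $\Phi_L$ with $K$ levels, and let $P_K$ be a nearest point of $\mathcal C_{t_K}(\nu)$ to $z^{(K)}_K$. Choose a subsequential limit $P_\nu$ of $(P_K)$ in the compact set $\mathcal C_2(\nu)$, and set $T_\nu=G_{P_\nu}$. By Lemma 1 this rule is $\varepsilon$-optimal. Its definition does not involve $n$.

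*The estimator.* If $n<4$ or $\varepsilon<1/n$, the theorem holds with $\widehat T_n=0$. Otherwise let $J=\lfloor\log_4n\rfloor$. For $j\le J$, compute $\widetilde\nu_j$ on each of $m_j=\lfloor n/4^j\rfloor$ disjoint batches, obtaining $\widetilde\nu_{j,1},\dots,\widetilde\nu_{j,m_j}$. Different levels reuse the same data. Set
$$\widehat L_j=\frac1{m_j}\sum_b\ell_j(\cdot,\widetilde\nu_{j,b}).$$
Let $\widehat z$ minimize $\Phi_{\widehat L}$ with $J$ levels, let $\widehat P$ be a nearest point of $\mathcal K$ to $\widehat z_J$, and put $\widehat T_n=G_{\widehat P}$.

#### A.3.2 Two Deterministic Lemmas

Write $\mathcal D_j(q',q)=\psi_j(q')-\psi_j(q)-\langle\nabla\psi_j(q),q'-q\rangle\ge0$.

**Lemma 4 (The penalty).** *Let $q,q'\in\mathbb X_j$. If $\|q\|_\infty\le1$, then $\psi_j(q)\le\|q\|_1$. In general,*
$$\|q\|_1\le e\,\psi_j(q)+4^{-j},\qquad\|q'-q\|_1^2\le2e\kappa_j\,\mathcal D_j(q',q)\,\big(\|q\|_1+\|q'\|_1+4^{-j}\big).$$

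*Proof.* The first claim is immediate. Write $\kappa=\kappa_j$ and $p=1+1/\kappa$. Coordinates with $|q_w|\ge e^{-\kappa}$ satisfy $|q_w|\le e|q_w|^p$, and the others sum to at most $N_je^{-\kappa}=4^{-j}$. This proves the second claim.

For the third, let $R_w=\max\{|q_w|,|q'_w|\}$, and discard coordinates with $R_w=0$. The function $|t|^p$ has an absolutely continuous derivative, and its second derivative is at least $\kappa^{-1}R_w^{p-2}$ almost everywhere on $[-R_w,R_w]$. Hence
$$\mathcal D_j(q',q)\ge\frac1{2\kappa}\sum_wR_w^{p-2}(q'_w-q_w)^2.$$
Now apply Cauchy–Schwarz and the bound $R_w^{2-p}\le e(R_w+e^{-\kappa})$. ∎

**Lemma 5 (Size of the increments).** *Suppose that $F_j\ge0$ and $u_j-\rho_j\le F_j\le u_{j-1}+\rho_j$ for $j\le K$, where $\rho_j\ge4^{-j}$. Let $z$ minimize $\Phi_F$. For any $\delta>0$, the weights $\lambda_j=\min\{1,2^j\delta\}$ satisfy*
$$\sum_{j\le K}\lambda_j\big\{u_j(z_j)+\|z_j-z_{j-1}\|_1\big\}\le C\sum_{j\le K}\lambda_j\rho_j .$$

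*Proof.* Write $v_j=u_j(z_j)$, $q_j=z_j-z_{j-1}$ and $\bar\rho_j=\sum_{l=j}^K2^{j-l}\rho_l$. Note that $v_0=1/3$.

Fix $j$, and let $P\in\mathcal C_{t_{j-1}}(\nu)$ be nearest to $z_{j-1}$. Compare $z$ with the feasible sequence that agrees with $z$ before level $j$ and equals $\Pi_lP$ at each level $l\ge j$. For such $l$ we have $P\in\mathcal C_{t_{l-1}}(\nu)$, so (9) gives $F_l(\Pi_lP)\le4^{-l}/3+\rho_l$. By Lemma 4 and (9), the value of $\psi_l$ at the competitor's increment is at most $v_{j-1}$ for $l=j$, and at most $4^{-l}$ for $l>j$.

Use the minimality of $z$, cancel the common terms before level $j$, and drop the nonnegative terms of $\Phi_F(z)$ after level $j$. This yields
$$F_j(z_j)+\tfrac14\psi_j(q_j)\le\tfrac14v_{j-1}+2\bar\rho_j.$$
Consequently,
$$v_j\le\tfrac14v_{j-1}+3\bar\rho_j,\qquad\|q_j\|_1\le e(v_{j-1}+8\bar\rho_j)+\rho_j.\tag{10}$$

Let $R=\sum_{j=1}^K\lambda_j\rho_j$ and $V=\sum_{j=1}^K\lambda_jv_j$. Since $\lambda_j\le\lambda_{j+1}\le2\lambda_j$ and $\rho_1\ge1/4$,
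$$\sum_j\lambda_j\bar\rho_j\le2R,\qquad\sum_j\lambda_jv_{j-1}\le\tfrac43R+2V.$$
The first inequality in (10) now gives $V\le V/2+19R/3$, so $V\le13R$. The second gives $\sum_j\lambda_j\|q_j\|_1\le CR$. ∎

#### A.3.3 Comparing the Empirical and Population Solutions

Fix $\nu$ and $K>J$, and write $z=z^{(K)}$. For $J<j\le K$, set $\widehat L_j=0$ and $\widehat z_j=\widehat z_J$. The extended sequence $\widehat z$ minimizes $\Phi_{\widehat L}$ with $K$ levels, since the added terms are nonnegative and vanish at $\widehat z$. Denote the increments of $z$ and $\widehat z$ by $q_j$ and $\widehat q_j$, and put
$$\Delta=\sum_{j\le K}\|\widehat q_j-q_j\|_1,\qquad\mathcal D_j=\mathcal D_j(\widehat q_j,q_j).$$
Then $\|\widehat z_j-z_j\|_1\le\Delta$ for every $j$.

**Step 1: a basic inequality.** We apply the optimality condition and the subdifferential sum rule for finite convex functions in finite dimension [24, Theorems 27.4 and 23.8]. They provide subgradients $g_j(\eta)$ of $\ell_j(\cdot,\eta)|_{\mathbb X_j}$ at $z_j$ such that $\bar g_j=\mathbb E_\nu g_j(\widetilde\nu_j)$ satisfies
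$$\sum_j2^{-j}\Big\{\langle\bar g_j,z'_j-z_j\rangle+\tfrac14\langle\nabla\psi_j(q_j),q'_j-q_j\rangle\Big\}\ge0\tag{11}$$
for every feasible $z'$, with increments $q'_j$. The functions $g_j(\cdot)$ do not depend on the data, and $\|g_j(\eta)\|_\infty\le1$ by the Lipschitz property.

Set $\widehat g_j=m_j^{-1}\sum_bg_j(\widetilde\nu_{j,b})$ for $j\le J$, and $\widehat g_j=0$ otherwise. In both cases $\widehat g_j$ is a subgradient of $\widehat L_j$ at $z_j$. Using (11) with $z'=\widehat z$,
$$0\ge\Phi_{\widehat L}(\widehat z)-\Phi_{\widehat L}(z)\ge\sum_j2^{-j}\Big\{\langle\widehat g_j-\bar g_j,\widehat z_j-z_j\rangle+\tfrac14\mathcal D_j\Big\}.$$
It follows that
$$\sum_j2^{-j}\mathcal D_j\le4\,\Xi\,\Delta,\qquad\Xi:=\sum_j2^{-j}\|\widehat g_j-\bar g_j\|_\infty.\tag{12}$$

**Step 2: the noise.** Let $\Lambda=\log(2nJN_J)$. By Hoeffding's inequality and a union bound, with probability at least $1-1/n$,
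$$\|\widehat g_j-\bar g_j\|_\infty\le\sqrt{2\Lambda/m_j}\qquad\text{for all }j\le J.$$
Call this event $\mathcal E$. Since $m_j\ge n/(2\cdot4^j)$, on $\mathcal E$ we have $\Xi\le2J\sqrt{\Lambda/n}+2^{-J}$.

By (3), (4) and $\varepsilon\ge1/n$, both $\kappa_J$ and $\Lambda$ are at most $Cd\log n$. Also $2^{-J}\le2/\sqrt n$. We can therefore take $\delta$ to be an absolute multiple of $\delta_n$ such that
$$\delta\ge n^{-1/2},\qquad16\kappa_J\Xi\le\delta\ \text{ on }\mathcal E.\tag{13}$$
Let $\lambda_j=\min\{1,2^j\delta\}$. Then $\lambda_j=1$ for all $j>J$.

**Step 3: absorbing the noise.** Put $S_j=\|q_j\|_1+\|\widehat q_j\|_1+4^{-j}$. If $\lambda_j<1$, then $j\le J$, and Lemma 4 with the arithmetic–geometric mean inequality gives
$$\|\widehat q_j-q_j\|_1\le\lambda_jS_j+\frac{2\kappa_J}{\delta}\,2^{-j}\mathcal D_j.$$
If $\lambda_j=1$, the same bound follows from the triangle inequality. Summing over $j$ and using (12) and (13), we obtain on $\mathcal E$
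$$\Delta\le\sum_j\lambda_jS_j+\frac{8\kappa_J\Xi}{\delta}\Delta\le\sum_j\lambda_jS_j+\frac\Delta2.\tag{14}$$

**Step 4: conclusion.** Define
$$R=\sum_{j\le K}\lambda_j\,\mathbb E_\nu\varrho_j(\widetilde\nu_j),\qquad\widehat R=\sum_{j\le J}\frac{\lambda_j}{m_j}\sum_b\varrho_j(\widetilde\nu_{j,b}),$$
so that $\mathbb E_\nu\widehat R\le R$. Averaging (8) shows that Lemma 5 applies to $L$ with $K$ levels, and to every realization of $\widehat L$ with $J$ levels. It gives $\sum_j\lambda_jS_j\le C(R+\widehat R)$. Since $\lambda_K=1$, it also gives $u_K(z_K)\le CR$.

By (14) and the choice of $\widehat P$, on $\mathcal E$,
$$\|\widehat P-P_K\|_1\le2\|\widehat z_J-P_K\|_1\le2\big(\Delta+u_K(z_K)\big)\le C(R+\widehat R).$$
Off $\mathcal E$ the left side is at most $2/3$. Thus $\mathbb E_\nu\|\widehat P-P_K\|_1\le CR+1/n$.

Finally, $\mathbb E_\nu\varrho_j(\widetilde\nu_j)\le C\varepsilon^{-2}j^3(r_{4^j}(\nu)+4^{-j})$ and $\sum_j\lambda_jj^34^{-j}\le C\delta$. Hence
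$$\mathbb E_\nu\|\widehat P-P_K\|_1\le\frac C{\varepsilon^2}\Big(\delta_n+\sum_{j\ge1}j^3\min\{1,2^j\delta_n\}\,r_{4^j}(\nu)\Big).$$
Neither $\widehat P$ nor the right side depends on $K$. Let $K\to\infty$ along the subsequence defining $P_\nu$, and apply Lemma 1. ∎

### A.4 Proof of Corollary 1

Choose estimators with $\sup_{\nu\in\mathfrak N}r_m(\nu)\le2Am^{-\alpha}$. Pushing them forward by the projection onto $B$ does not increase their risk, so Theorem 1 applies. There are at most $C\log n$ indices with $2^j\delta_n\le1$, and since $\alpha\le1/2$, each contributes at most $CA\delta_n^{2\alpha}\log^3n$ to the sum. The remaining indices contribute at most
$$2A\sum_{j:\,2^j\delta_n>1}j^34^{-j\alpha}\le C_\alpha A\,\delta_n^{2\alpha}\log^3n.$$
If $\delta_n\le1$, the additive term $\delta_n$ is at most $\delta_n^{2\alpha}$. If $\delta_n>1$, the zero estimator already satisfies the claim. ∎

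### A.5 Proof of Lemma 3

Write $T_\theta=T_{\nu_\theta}$ and $\Theta=(L^{-1}\mathbb Z/\mathbb Z)^M$. Let $|\sigma|_0$ denote the number of nonzero entries of $\sigma$.

**Step 1: every half-turn forces a jump.** Fix $\theta\in\Theta$ and $\sigma\in\{-1,0,1\}^M$. For $0\le l\le L$, put $y_l=T_{\theta+l\sigma/L}(x)$, so that $y_L=y_0$. For almost every $x$, each $y_l$ lies in the support of the corresponding target. Suppose that $y_0$ lies on a circle $b$ with $\sigma_b\ne0$. This happens on a set of $\mu$-measure $|\sigma|_0/M$. We claim that $|y_{l+1}-y_l|\ge h$ for some $l$.

Suppose not. Distinct circles are at distance at least $h$, so all the $y_l$ lie on circle $b$. Fix a real representative of $\theta_b$ and write
$$y_l=c_b+hS_l\,\mathbf u(\theta_b+l\sigma_b/L+\xi_l),\qquad S_l\in\{\pm1\},\quad\xi_l\in[0,1/4].$$
Consecutive arguments of $\mathbf u$ differ by at most $1/2$. A change of sign would therefore produce a step of length at least $\sqrt2h$, and so $S_L=S_0$. But then $y_L=y_0$ implies $-\mathbf u(\theta_b+\xi_L)=\mathbf u(\theta_b+\xi_0)$, which is impossible.

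Thus $\sum_{l<L}\|T_{\theta+(l+1)\sigma/L}-T_{\theta+l\sigma/L}\|_\mu^2\ge h^2|\sigma|_0/M$. Averaging over $\theta$ gives
$$\frac1{|\Theta|}\sum_{\theta\in\Theta}\|T_{\theta+\sigma/L}-T_\theta\|_\mu^2\ge\frac{h^2|\sigma|_0}{LM}.\tag{15}$$

**Step 2: neighbors are hard to distinguish.** The square root of the density of $\xi$ is $g(v)=c_av^{(a-1)/2}(1-4v)_+$ for $v>0$, and zero otherwise. On $(0,1/4)$ it satisfies $|g'(v)|\le C_av^{(a-3)/2}$. For $0<t\le1/4$, splitting the integral at $v=t$ gives
$$\int(g(v+t)-g(v))^2dv\le C_at^a+C_at^2\int_t^{1/4}v^{a-3}dv\le C_at^{\min\{a,2\}}.$$
Shifting one coordinate of $\theta$ by $1/L$ therefore changes $\nu_\theta$ by $H^2\le C_aL^{-\min\{a,2\}}/M$. With a large enough constant in the hypothesis, $nH^2\le1/8$. The corresponding $n$-fold products then have total variation distance at most $\sqrt{2nH^2}\le1/2$.

**Step 3: the Bayes risk.** Fix $\theta$, draw $\tau$ uniformly from $\{0,1\}^M$, and sample the data from $\nu_{\theta+\tau/L}$. Let $\tau'$ be a conditionally independent draw from the posterior of $\tau$. The Bayes risk is the expected posterior variance,
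$$\tfrac12\,\mathbb E\|T_{\theta+\tau/L}-T_{\theta+\tau'/L}\|_\mu^2.$$
Each $\tau'_b$ is a randomized test of $\tau_b$. By Step 2 and convexity of total variation, it errs with probability at least $1/4$, so $\mathbb E|\tau-\tau'|_0\ge M/4$.

Rotating each circle shows that the law of $(\tau,\tau')$ does not depend on $\theta$. We may therefore average the Bayes risk over $\theta\in\Theta$ and apply (15) with $\sigma=\tau'-\tau$. The average is at least $h^2/(8L)$, so some $\theta$ has Bayes risk at least this large. ∎

### A.6 Proof of Theorems 2 and 3

#### A.6.1 Lower Bounds

We first bound the valid risk of the family (6). Realize $(b,S,\xi)$ as a function of $X\sim\mu$. For a real vector $\theta$, formula (6) then defines a map $R_\theta$ that is valid for $\nu_\theta$. Every integer translate of $\theta$ gives another valid map for the same target. Hence
$$\mathcal L_{\rm valid}(R_{\widehat\theta})\le\frac{\pi^2h^2}M\sum_b\operatorname{dist}(\widehat\theta_b-\theta_b,\mathbb Z)^2.\tag{16}$$

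Suppose that $N\ge1$ observations fall on circle $b$. They reveal the values $\theta_b+\xi_i$ modulo one. These lie in an arc of length $1/4$, so they are determined as real numbers up to a common integer.

- If $a=3$, their average minus $\mathbb E\xi$ estimates $\theta_b$ modulo one with mean squared error at most $1/N$.
- If $a<2$, their minimum has mean squared error at most $C_aN^{-2/a}$, because $\Pr(\min_i\xi_i>t)\le\exp(-c_aNt^a)$.

If $N=0$, set $\widehat\theta_b=0$. With $m$ observations in total, $N$ is binomial and $\mathbb E[1/\max\{N,1\}]\le2M/m$. By (16), the valid risk of the whole family is at most
$$Ch^2M/m\quad\text{if }a=3,\qquad\qquad C_ah^2m^{-2/a}\quad\text{if }a<2\text{ and }M=1.\tag{17}$$

*Theorem 2, part 2.* Take $M=h=1$, $c_1=0$, and the class of all $\nu_\theta$. For $\alpha\le1$, use $a=3$ and $L\asymp n^{1/2}$. For $\alpha>1$, use $a=2/\alpha$ and $L\asymp n^{\alpha/2}$. The claim follows from (17) and Lemma 3.

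*Theorem 3, part 2.* If $d\le4$ or $\alpha\ge1$, then $\gamma=\beta$ and the preceding class suffices. So let $d\ge5$ and $2/d\le\alpha<1$. For each $n$, take $a=3$ and
$$M_n=\big\lceil n^{(1-\alpha)d/(d-2)}\big\rceil\le n,\qquad h_n\asymp M_n^{-1/d},\qquad L_n\asymp\sqrt{n/M_n}.$$
Choose the constants so that the centers fit on a grid in $\frac12B$ and Lemma 3 applies. Translate each grid slightly along the third coordinate axis, so that circles belonging to different $n$ are disjoint. This can be done inductively, since each step excludes only finitely many translations.

Let $\mathfrak N_n$ be the class supplied by Lemma 3, and let $\mathfrak N=\bigcup_n\mathfrak N_n$. Since $h_n^2M_n/n\asymp n^{-\alpha}$,
$$\mathfrak M_{\mathsf T}(\mathfrak N,n)\ge\frac{h_n^2}{8L_n}\asymp h_nn^{-\alpha/2}\asymp n^{-\gamma}.$$

On $\mathfrak N_n$, an estimator that ignores the data has valid loss at most $\pi^2h_n^2/L_n^2$, by (16). Combining this with (17), and using $\alpha<1$, gives
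$$\mathfrak M_{\rm valid}(\mathfrak N_n,m)\lesssim n^{-\alpha}\min\{1,n/m\}\le m^{-\alpha}$$
uniformly in $n$ and $m$. A single observation identifies which $\mathfrak N_n$ contains the target. Hence $\mathfrak M_{\rm valid}(\mathfrak N,m)\lesssim m^{-\alpha}$. ∎

#### A.6.2 Upper Bounds

*Theorem 3, part 1.* We use correlated sampling on a randomly shifted grid, following [8, 15, 16]. For $v\in[0,1)^d$ and $k\ge1$, let $\mathcal Q_k^v$ consist of the half-open dyadic cubes of side $2^{-k}$, translated by $v$, that meet $B$. With a common root, these cubes form a tree, and each $\eta\in\mathcal P(B)$ induces a law on its paths.

From $X\sim\mu$, generate a uniform shift $v$ and independent exponentials. Let $U_\eta(X)$ be the limit point of the path sampled as in Section A.1. This defines a rule $\mathsf U$. Paths that first differ at depth $k$ have limits at squared distance at most $16d\,4^{-k}$, so (7) gives
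$$\|U_\eta-U_{\eta'}\|_\mu^2\le32d\sum_{k\ge1}4^{-k}\mathcal V_k(\eta,\eta'),\qquad\mathcal V_k(\eta,\eta')=\mathbb E_v\sum_{Q\in\mathcal Q_k^v}|\eta(Q)-\eta'(Q)|.\tag{18}$$

The grid at level $k$ separates $y$ and $y'$ with probability at most $\sqrt d\,2^k|y-y'|$, and it has at most $C_d2^{kd}$ cubes. Writing $\nu_n$ for the empirical measure, we obtain
$$\mathcal V_k(\eta,\eta')\le2\sqrt d\,2^kW_2(\eta,\eta'),\qquad\mathbb E_\nu\mathcal V_k(\nu_n,\nu)\le C_d2^{kd/2}n^{-1/2}.\tag{19}$$

By (1), there is an estimator $\widehat\nu\in\mathcal P(B)$ with $\mathbb E_\nu W_2(\widehat\nu,\nu)\lesssim n^{-\alpha/2}$ uniformly on $\mathfrak N$. For an integer $k_0\ge0$, consider
$$\Psi(\eta)=\sum_{k\le k_0}4^{-k}\mathcal V_k(\eta,\nu_n)+\sum_{k>k_0}4^{-k}\mathcal V_k(\eta,\widehat\nu).$$
By (19), $\Psi$ is $2\sqrt d$-Lipschitz in $W_2$. Minimizing over a fixed finite net therefore gives a measurable $\widetilde\nu$ with $\Psi(\widetilde\nu)\le\Psi(\nu)+n^{-\gamma}$. The triangle inequality for $\mathcal V_k$, together with (18) and (19), yields
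$$\mathbb E_\nu\|U_{\widetilde\nu}-U_\nu\|_\mu^2\lesssim\mathbb E_\nu\Psi(\nu)+n^{-\gamma}\lesssim n^{-1/2}\sum_{k=1}^{k_0}2^{k(d/2-2)}+2^{-k_0}n^{-\alpha/2}+n^{-\gamma}.$$

If $\alpha\ge1$, take $k_0=0$. If $\alpha<1$ and $d\ge5$, take $2^{k_0}\asymp n^{(1-\alpha)/(d-2)}$. If $\alpha<1$ and $d\le4$, take $2^{k_0}\asymp n$. In each case the bound is $O(n^{-\gamma})$, with at most one extra factor of $\log n$ when $d=4$.

*Theorem 2, part 1.* For $1/2\le\alpha\le1$, apply (1) and Corollary 1 with exponent $1/2$. For $\alpha\ge1$, use the rule $\mathsf U$. ∎
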